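# Optimal Private Isotonic Regression with Lipschitz Losses by Prefix Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic regression is a basic tool for calibration and shape-constrained learning, and it is often applied to sensitive data. The price of differential privacy for this task has been open even on a line. For $n$ records on $m$ totally ordered points and a Lipschitz loss, the optimal excess empirical risk of an $\varepsilon$-private algorithm was only known to lie between $\log m/(\varepsilon n)$ and $\log m\cdot\log^2(\varepsilon n)/(\varepsilon n)$. We improve both bounds and show that, in the worst case over Lipschitz losses, it is
$$\Theta\left(\min\left\{1,\ \frac{\log m+\log^2\min\{m,\varepsilon n\}}{\varepsilon n}\right\}\right).$$
The lower bound holds for one fixed loss, and its squared logarithm persists under approximate privacy. More generally, we determine the worst-case risk over partial orders of any given size and width, up to absolute constants. The optimal algorithm runs in polynomial time for bounded width. A variant based on one minimum cut runs in polynomial time on every partial order and loses at most one logarithmic factor.

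**Keywords:** Differential Privacy, Isotonic Regression, Partial Orders, Objective Perturbation, Minimax Rates

## 1 Introduction

Isotonic regression fits a monotone function to labelled data. It is used to calibrate classifiers and to estimate dose–response relations. In both settings the records often belong to individuals, so it is natural to require that the fitted function be differentially private [Dwork et al., 2006].

The accuracy that this requirement costs is not settled. Consider a total order with $m$ points, $n$ records, and an arbitrary Lipschitz loss. Ghazi et al. [2022] proved that excess empirical risk $O(\log m\cdot\log^2(\varepsilon n)/(\varepsilon n))$ is achievable and that $\Omega(\log m/(\varepsilon n))$ is necessary. When $m$ is polynomial in $\varepsilon n$, the upper bound has three logarithms and the lower bound has one. Their algorithm works through logarithmically many scales. One logarithm is paid at each scale for selecting a location, one for dividing the privacy budget among the scales, and one for adding up the errors of the scales.

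In this work we first show that the location need not be paid for at every scale. We perturb the objective with noise attached to a short description of where the function crosses each dyadic interval of values. The description is the common binary prefix of the positions at which the function enters and leaves the interval. It is informative enough to hide any one record. It only grows longer as the interval shrinks, so the $\log m$ bits of a location are paid for once.

The second part shows that the other two logarithms are necessary. We construct data in which each record takes part in a decision at a constant fraction of the scales, and a private algorithm must lose a constant fraction of the total gain available from these decisions. Finally, we apply the same architecture to obtain an efficient algorithm for arbitrary partial orders.

**Related work** Without privacy, isotonic regression on a partial order has fast algorithms for $\ell_p$ losses [Kyng et al., 2015]. The private problem was introduced by Ghazi et al. [2022], which is the closest work and, to our knowledge, has the best previous bounds for general Lipschitz losses. For a poset of size $m$ and width $w$, they prove an upper bound $O(w\log m\,(1+\log^2(\varepsilon n))/(\varepsilon n))$ and a lower bound $\Omega((w+\log m)/(\varepsilon n))$. They also show that the product of $w$ and $\log m$ is needed for some posets. Their algorithm is efficient on total orders. On general posets it runs the exponential mechanism over all antichains.

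We use several known techniques. Objective perturbation is due to Chaudhuri et al. [2011]. Proving stability by translating exponential noise goes back to Kalai and Vempala [2005], and Neel et al. [2019] use a translation argument for private discrete optimization. Our Lemma 2 is a weighted form of that argument. Our preprocessing is the private partition of Dwork et al. [2015]. Longest common prefixes were used for a different purpose, finding an interior point privately, by Bun et al. [2015]. The $\log m$ term of our lower bound is the packing argument [Hardt and Talwar, 2010] already used by Ghazi et al. The construction for the squared logarithm has the recursive series–parallel shape of the diamond graphs of Imase and Waxman [1991].

**Our contribution** We introduce the prefix perturbation and prove an improved upper bound for every poset and every Lipschitz loss (Theorem 1). We prove a matching lower bound for every size, width, sample size and $\varepsilon\le1$ (Theorem 2). In particular, this settles the minimax rate on total orders. We also give an algorithm that runs in polynomial time on every poset, with a bound that is never worse than that of the previous exponential-time algorithm, up to constants (Theorem 3).

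## 2 Private Isotonic Regression by Prefix Perturbation

### 2.1 Poset formalism and perturbed minimization

#### 2.1.1 Isotonic regression on a poset

Let $P$ be a known partially ordered set with $m$ elements. Its *width* $w$ is the largest size of an antichain. We fix a partition of $P$ into $w$ chains, which exists by Dilworth's theorem [Dilworth, 1950] and can be computed by bipartite matching. Let $\mathcal M(P)$ be the set of nondecreasing functions $f:P\to[0,1]$.

A *data set* $D=((x_i,y_i))_{i\le n}$ consists of $n$ *records* in $P\times[0,1]$. A loss $\ell:[0,1]^2\to\mathbb R$ is *Lipschitz* if $|\ell(v,y)-\ell(v',y)|\le|v-v'|$ for all $v,v',y$. Other Lipschitz constants rescale all our bounds, and convexity is not assumed. We write
$$F_D(f)=\sum_{i=1}^n\ell(f(x_i),y_i).$$
The *excess loss* of $f$ is $F_D(f)-\min_{f'\in\mathcal M(P)}F_D(f')$. The *excess risk* is the excess loss divided by $n$, and it is always at most $1$.

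#### 2.1.2 $(\varepsilon,\delta)$-privacy framework

Two data sets are *neighbours* if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*private* if
$$\mathbb P[\mathcal A(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$$
for all neighbours $D,D'$ and all events $E$. It is $\varepsilon$-*private* if this holds with $\delta=0$. We assume $0<\varepsilon\le1$ throughout. A regression algorithm must output an element of $\mathcal M(P)$.

Running times count arithmetic operations, loss evaluations, and draws of Laplace or exponential variables. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

#### 2.1.3 Tags and perturbed minimization

Let $\mathcal F$ be a finite set of candidate functions. A *tag* is a map $t$ from $\mathcal F$ to a finite set of labels, together with a *scale* $\sigma_t>0$. Given a finite family of tags, we draw an independent exponential variable $g_{t,a}$ of mean one for each tag $t$ and label $a$. We then set
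$$W(f)=\sum_t\sigma_t\,g_{t,t(f)},\qquad \hat f=\arg\min_{f\in\mathcal F}\ \big[F_D(f)-W(f)\big],\tag{1}$$
with ties broken by a fixed order on $\mathcal F$. Since $W\ge0$,
$$F_D(\hat f)-\min_{f\in\mathcal F}F_D(f)\le\max_{f\in\mathcal F}W(f).\tag{2}$$
Privacy requires that a change of $f(x)$ be detected by a few tags. Accuracy requires that the tags take few joint values, so that the maximum in (2) is small.

### 2.2 Prefix-ISO

Put $\eta=\varepsilon/4$. The algorithm combines three rules:

- The **compression rule** privately selects a subposet $\tilde P$ and moves the records onto it.
- The **perturbation rule** defines tags on $\tilde P$ and solves (1).
- The **extension rule** extends the solution from $\tilde P$ to $P$.

#### 2.2.1 Compression rule

Each chain $C$ is scanned in increasing order and cut into *segments*. Let $\theta_C=(16/\eta)\ln(2|C|^2)$, and let $\mathrm{Lap}(b)$ denote the Laplace distribution of scale $b$.

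When a segment is opened, draw $\xi\sim\mathrm{Lap}(2/\eta)$. At each element $x$, draw $\nu_x\sim\mathrm{Lap}(4/\eta)$, and let $c_x$ be the number of records in the current segment up to and including $x$. If $c_x+\nu_x\ge\theta_C+\xi$, *close* the segment at $x$ and open a new one at the next element.

Each closed segment is split into *blocks*: its last element is one block, and its remaining elements, if any, form another. A final unclosed segment is one block. The subposet $\tilde P$ consists of the first elements of all blocks. The data set $\tilde D$ is obtained by moving each record to the first element of its block. We write $k_C=|C\cap\tilde P|$.

#### 2.2.2 Perturbation rule

Set
$$h_C=\lceil\log_2(k_C+1)\rceil,\qquad J_C=2h_C,\qquad R=\lceil\log_2n\rceil+\max_CJ_C .$$
The candidate set $\mathcal F$ consists of the nondecreasing functions from $\tilde P$ to the grid $2^{-R}\mathbb Z\cap[0,1)$. A *cell of level* $j$ is an interval $[a2^{-j},(a+1)2^{-j})\subseteq[0,1)$ with $a$ an integer. For a chain $C$, define the *crossing position*
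$$\alpha_{C,f}(\tau)=|\{x\in C\cap\tilde P: f(x)<\tau\}|\in\{0,\dots,k_C\}.$$
We write it as a string of $h_C$ bits, most significant bit first. There are two kinds of tags.

- **Prefix tags.** For each chain $C$ and each cell $T=[\tau,\tau')$ of level $1\le j\le J_C$, the label $p_{C,T}(f)$ is the longest common prefix of $\alpha_{C,f}(\tau)$ and $\alpha_{C,f}(\tau')$. The scale is $16J_C2^{-j}/\eta$.
- **Value tags.** For each $x\in C\cap\tilde P$ and each level $J_C\le j\le R$, the label $q_{x,j}(f)$ is the level-$j$ cell containing $f(x)$. The scale is $4j^22^{-j}/\eta$.

> **Algorithm Prefix-ISO**
>
> **Input:** poset $P$, loss $\ell$, data set $D$, privacy level $\varepsilon$.
>
> 1. Compute $\tilde P$ and $\tilde D$ by the compression rule.
> 2. Draw the noise for the prefix and value tags.
> 3. Compute $\hat f=\arg\min_{f\in\mathcal F}[F_{\tilde D}(f)-W(f)]$.
> 4. **Return** the function $x\mapsto\max\{\hat f(x'):x'\in\tilde P,\ x'\le x\}$.

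***Remark*** *The value tags only detect changes of size $O(k_C^{-2})$, and they contribute $O(1/\varepsilon)$ per chain to the excess loss. The main term comes from the prefix tags.*

### 2.3 Complexity term and excess risk guarantee

We define
$$\Lambda=\ln\Big(2+\frac{\min\{m,\varepsilon n\}}{w}\Big),\qquad \rho(m,w,n,\varepsilon)=\min\Big\{1,\ \frac{w}{\varepsilon n}\Big(\ln\frac{2m}{w}+\Lambda^2\Big)\Big\}.$$

**Theorem 1.** *For every poset of size $m$ and width $w$ and every Lipschitz loss, Prefix-ISO is $\varepsilon$-private. On every data set of size $n$, its expected excess risk is $O(\rho(m,w,n,\varepsilon))$. Its running time is $n^{O(1)}(m+1)^{O(w)}$.*

The proof is given in the *supplementary materials* (Appendix A). It uses two properties of prefix tags. If a cell lies between $f(x)$ and $f'(x)$, then its tag distinguishes $f$ from $f'$. Also, along a nested sequence of $J_C$ cells, the tags take at most $4^{J_C}$ joint values.

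## 3 A Matching Lower Bound

Let $P_{m,w}$ be the disjoint union of $w$ mutually incomparable chains, with $m$ elements in total and with sizes differing by at most one. For $w=1$ this is the total order.

**Theorem 2.** *There are a constant $c>0$ and a loss $\ell^\star$, $1$-Lipschitz in each of its two arguments, such that the following holds for all $m\ge w\ge1$, $n\ge1$ and $0<\varepsilon\le1$. Let $\mathcal A$ be an $(\varepsilon,\delta)$-private algorithm for $\ell^\star$ on $P_{m,w}$.*

1. *If $\delta\le\varepsilon w/(10m)$, then on some data set of size $n$ the expected excess risk of $\mathcal A$ is at least $c\,\rho(m,w,n,\varepsilon)$.*
2. *If $\delta\le\min\{\varepsilon,1/n\}/10$, then on some data set of size $n$ it is at least $c\min\{1,w\Lambda^2/(\varepsilon n)\}$.*

The proof is given in the *supplementary materials* (Appendix B). A fixed set of records forces the output to be a staircase built in $J=\Theta(\Lambda)$ rounds. In each round, every current rise is placed in one of three lanes and split into nine smaller rises. The lanes have random costs, and choosing them well gains a constant in each round.

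These costs are sums of signs. One record stores a sign for a constant fraction of the rounds, and it remains Lipschitz because different rounds use disjoint sets of values. Each such record is repeated $M$ times. When $\varepsilon M$ is a small multiple of $J$, privacy prevents the algorithm from obtaining more than half of the gain. The excess loss is therefore of order $MJ\asymp J^2/\varepsilon$.

***Remark*** *A monotone function on a subposet extends to the whole poset, so the lower bound passes to any poset containing $P_{m,w}$ as an induced subposet. Every poset of size $m$ and width $w$ contains a chain with at least $m/w$ elements. Hence, for bounded $w$, Theorem 1 is tight on every individual poset.*

## 4 Application: Private Regression on Any Poset as a Minimum Cut Problem

The minimization in Prefix-ISO is a dynamic program whose size is exponential in the width. A prefix tag couples two crossing positions. If each tag depends on only one of them, the perturbed objective becomes a sum of functions of the individual values $f(x)$. Such a sum can be minimized under order constraints by one minimum cut.

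Let **Cut-ISO** be Prefix-ISO with the label of each prefix tag $p_{C,[\tau,\tau')}(f)$ replaced by $\alpha_{C,f}(\tau)$. All scales are unchanged.

**Theorem 3.** *For every poset of size $m$ and width $w$ and every Lipschitz loss, Cut-ISO is $\varepsilon$-private and runs in time polynomial in $m$ and $n$. Its expected excess risk is*
$$O\Big(\frac{w}{\varepsilon n}\Big(\ln\frac{2m}{w}+\Lambda^3\Big)\Big).$$

The proof is given in the *supplementary materials* (Appendix C).

## 5 Summary and Discussions

We determined the minimax excess risk of private isotonic regression with Lipschitz losses as a function of the size and width of the poset. On a total order, the domain size costs an additive $\log m$. The interaction between scales costs a further $\log^2\min\{m,\varepsilon n\}$, even under approximate privacy with $\delta\le\min\{\varepsilon,1/n\}/10$.

The rate is a worst case over losses. The loss $\ell^\star$ is not convex, and Theorem 2 makes no claim about particular losses such as the squared or absolute error.

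**Future directions** For unbounded width, we do not know whether the rate of Theorem 1 can be attained in polynomial time. Theorem 3 leaves a factor of at most $\Lambda$. It would also be interesting to determine the rate for Lipschitz losses on each individual wide poset, and the exact dependence on $m$ when $\delta$ is much larger than $\varepsilon w/m$.

# Supplementary materials

## A Proof of Theorem 1

### A.1 Compression

**Lemma 1.** *The segmentation produced by the compression rule is $2\eta$-private, and*
$$\mathbb E\sum_Ck_C\le\min\{m,\ 2\varepsilon n+2w\},\qquad \mathbb E\sup_{f\in\mathcal M(P)}|F_D(f)-F_{\tilde D}(f)|=O\Big(\frac w\varepsilon\ln\frac{2m}w\Big).$$

**Proof.** We use the AboveThreshold theorem [Dwork and Roth, 2014, Theorem 3.23]. It concerns a sequence of queries of sensitivity one, each perturbed by an independent $\mathrm{Lap}(4/\eta)$ variable and compared with a threshold perturbed once by $\mathrm{Lap}(2/\eta)$. Reporting the comparisons up to the first query that reaches the threshold is $\eta$-private.

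Fix a segmentation, including whether the last segment of each chain is closed. Its probability is a product with one factor per segment. Each factor is the probability of one outcome of AboveThreshold on fixed counting queries, and it depends only on the records in that segment. Replacing a record changes at most two factors, each by a ratio of at most $e^\eta$. This proves privacy.

Fix a chain $C$ holding $n_C$ records. Draw in advance $|C|$ threshold noises and $|C|$ query noises, and let $Z_C$ be their largest absolute value. A union bound gives $\mathbb P[Z_C>z]\le2|C|e^{-\eta z/4}$. Hence
$$\mathbb EZ_C\le\frac4\eta\big(1+\ln(2|C|)\big),\qquad \mathbb P[Z_C>\theta_C/4]\le\frac1{|C|}.$$

If $Z_C\le\theta_C/4$, each closed segment holds at least $\theta_C/2\ge1/\varepsilon$ records, so $k_C\le2\varepsilon n_C+1$. Since always $k_C\le|C|$, we get $\mathbb Ek_C\le\min\{|C|,2\varepsilon n_C+2\}$. Summing over chains gives the first bound.

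A block with more than one element starts a segment, and the test failed at its last element. It therefore holds at most $\theta_C+2Z_C$ records. Moving one of them changes $F_D(f)$ by at most the increase of $f$ over the block. These increases sum to at most $1$ along $C$. Thus
$$|F_D(f)-F_{\tilde D}(f)|\le\sum_C(\theta_C+2Z_C)\qquad\text{for all }f\in\mathcal M(P).$$
Take expectations and use $\sum_C\ln(2|C|)\le w\ln(2m/w)$. ∎

### A.2 Privacy of the perturbation

In Sections A.2 and A.3 the segmentation is fixed.

**Lemma 2.** *Suppose that for every $f\in\mathcal F$ and $x\in\tilde P$ there are weights $b_t\ge0$ with $\sum_tb_t/\sigma_t\le\eta$ and*
$$\sum_tb_t\,\mathbf 1[t(f')\ne t(f)]\ge|f'(x)-f(x)|\qquad\text{for all }f'\in\mathcal F.\tag{3}$$
*Then the perturbed minimizer (1) is $2\eta$-private for data sets on $\tilde P$.*

**Proof.** Fix an output $f$, and let $D'$ be obtained from $D$ by replacing a record at $x$ with a record at $x'$. For each $f'$, this replacement decreases $F_D(f')-F_D(f)$ by at most
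$$|f'(x)-f(x)|+|f'(x')-f(x')|.$$

Let $b$ and $b'$ be the weights for $(f,x)$ and $(f,x')$. Let $v$ be the vector with entry $(b_t+b'_t)/\sigma_t$ at each coordinate $(t,t(f))$ and zero elsewhere. Replacing the noise $g$ by $g+v$ increases $W(f)-W(f')$ by
$$\sum_t(b_t+b_t')\mathbf 1[t(f')\ne t(f)].$$
By (3), this covers the decrease above. So if $f$ is the output on $(D,g)$, it is also the output on $(D',g+v)$.

The vector $v$ is nonnegative, does not depend on $g$, and has $\|v\|_1\le2\eta$. Translation by $v$ multiplies the product exponential density on the positive orthant by $e^{-\|v\|_1}$. Therefore $\mathbb P_{D'}[\hat f=f]\ge e^{-2\eta}\,\mathbb P_D[\hat f=f]$. ∎

**Lemma 3.** *Let $x\in C\cap\tilde P$, and let $T=[\tau,\tau')$ be a cell of level between $1$ and $J_C$. If one of $f(x),f'(x)$ is less than $\tau$ and the other is at least $\tau'$, then $p_{C,T}(f)\ne p_{C,T}(f')$.*

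**Proof.** By symmetry, assume $f(x)<\tau$ and $f'(x)\ge\tau'$. If $x$ is the $i$-th element of $C\cap\tilde P$, then
$$\alpha_{C,f'}(\tau)\le\alpha_{C,f'}(\tau')<i\le\alpha_{C,f}(\tau)\le\alpha_{C,f}(\tau').\tag{4}$$
Suppose both labels equal $p$. If $p$ has length $h_C$, the four crossing positions coincide, contradicting (4). Otherwise $\alpha_{C,f}(\tau)$ begins with $p0$ and $\alpha_{C,f'}(\tau')$ begins with $p1$. Then $\alpha_{C,f}(\tau)<\alpha_{C,f'}(\tau')$, which also contradicts (4). ∎

**Lemma 4.** *The prefix and value tags satisfy the hypothesis of Lemma 2.*

**Proof.** Fix $f$ and $x\in C\cap\tilde P$, and write $J=J_C$. For $1\le j\le J$, give weight $4\cdot2^{-j}$ to $p_{C,T}$ for each of the at most two level-$j$ cells $T$ adjacent to the cell containing $f(x)$. For $J\le j\le R$, give weight $2\cdot2^{-j}$ to $q_{x,j}$. All other weights are zero. Since $J\ge2$,
$$\sum_t\frac{b_t}{\sigma_t}\le J\cdot\frac{8\eta}{16J}+\sum_{j\ge2}\frac{\eta}{2j^2}\le\eta .$$

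Let $d=|f'(x)-f(x)|>0$, so that $2^{-R}\le d<1$. Choose $j$ with $2\cdot2^{-j}\le d<4\cdot2^{-j}$. Then $2\le j\le R+1$.

If $j\le J$, the adjacent level-$j$ cell in the direction of $f'(x)$ satisfies the hypothesis of Lemma 3. Its tag changes and has weight $4\cdot 2^{-j}>d$.

If $j>J$, then $d\ge2^{-(j-1)}$ implies that $q_{x,j-1}$ changes. Its weight is again $4\cdot2^{-j}>d$. ∎

### A.3 Size of the perturbation

**Lemma 5.** $\ \mathbb E\max_{f\in\mathcal F}W(f)=O\big(\varepsilon^{-1}\sum_CJ_C^2\big)$.

**Proof.** Fix a chain $C$ and drop it from the notation. Let $T_j(\tau)$ be the level-$j$ cell containing $\tau$, and let $g_{T,a}$ be the noise of the prefix tag of $T$ at label $a$. A level-$j$ cell has length $2^{-j}$, so the prefix tags of this chain contribute
$$\frac{16J}{\eta}\int_0^1\sum_{j=1}^Jg_{T_j(\tau),\,p_{T_j(\tau)}(f)}\ d\tau\tag{5}$$
to $W(f)$. We bound the maximum of the integrand separately for each $\tau$.

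If $T'\subseteq T$, the crossing positions at the endpoints of $T'$ lie between those at the endpoints of $T$. Hence $p_T(f)$ is a prefix of $p_{T'}(f)$. The sequence $(p_{T_j(\tau)}(f))_{j\le J}$ is thus determined by one $h$-bit string and a nondecreasing sequence of $J$ lengths in $\{0,\dots,h\}$. As $f$ varies, the number of possible sequences is at most
$$2^h\binom{J+h}{J}\le2^{J+2h}=4^J.$$

For each sequence, the integrand is a sum $X$ of $J$ independent exponential variables, so $\mathbb Ee^{X/2}=2^J$. By Jensen's inequality, the expected maximum over sequences is at most $2\ln(4^J2^J)\le5J$. The expected maximum of (5) is therefore at most $80J^2/\eta$.

The maximum of $N$ exponential variables of mean one has expectation at most $1+\ln N$. Also, $k\le2^h\le2^{j/2}$ for $j\ge J$. The value tags of the chain therefore contribute at most
$$k\sum_{j\ge J}\frac{4j^22^{-j}}\eta(1+j)\le\frac4\eta\sum_{j\ge2}j^2(1+j)2^{-j/2}=O(1/\eta)$$
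to the expected maximum. Summing over chains proves the lemma. ∎

### A.4 Proof of Theorem 1

*Privacy.* The segmentation is $2\eta$-private by Lemma 1. For a fixed segmentation, the map $D\mapsto\tilde D$ sends neighbours to equal or neighbouring data sets. So $\hat f$ is $2\eta$-private by Lemmas 2 and 4. Composition gives privacy $4\eta=\varepsilon$, and the extension is post-processing.

*Excess risk.* Every $x\in P$ lies above the first element of its block, so the returned function is well defined. It is monotone and agrees with $\hat f$ on $\tilde P$.

Restrict a minimizer of $F_D$ to $\tilde P$ and round it down to the grid. This gives an element of $\mathcal F$ and changes $F_{\tilde D}$ by at most $n2^{-R}\le1$. By (2), the excess loss of the output is at most
$$2\sup_{f\in\mathcal M(P)}|F_D(f)-F_{\tilde D}(f)|+1+\max_{f\in\mathcal F}W(f).\tag{6}$$

For $p\in\{2,3\}$, the function $t\mapsto\ln^p(e^2+t)$ is increasing and concave on $[0,\infty)$. Since $J_C=O(\ln(e^2+k_C))$, Jensen's inequality and Lemma 1 give
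$$\mathbb E\sum_CJ_C^p=O\Big(w\ln^p\Big(e^2+\frac1w\,\mathbb E\sum_Ck_C\Big)\Big)=O(w\Lambda^p).\tag{7}$$
By Lemmas 1 and 5 and by (7) with $p=2$, the expectation of (6) is $O\big(\frac w\varepsilon(\ln\frac{2m}w+\Lambda^2)\big)$. Divide by $n$, and recall that the excess risk is at most $1$.

*Running time.* A candidate $f$ corresponds to an increasing sequence of down-sets $I(\tau)=\{x:f(x)<\tau\}$ of $\tilde P$, indexed by $\tau\in 2^{-R}\mathbb Z\cap[0,1]$, with $I(0)=\emptyset$ and $I(1)=\tilde P$.

For a cell $T=[\tau,\tau')$ and down-sets $I\subseteq I'$, let $a(T,I,I')$ be the part of the objective attached to $T$ when $I(\tau)=I$ and $I(\tau')=I'$. It consists of:

- minus the scaled noise of the prefix tags of $T$;
- minus the scaled noise of the value tags with label $T$ of the elements of $I'\setminus I$;
- if $T$ has level $R$, the losses at value $\tau$ of the records in $I'\setminus I$.

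Set $V=a$ at level $R$. For a larger cell with halves $T^-$ and $T^+$, set
$$V(T,I,I')=a(T,I,I')+\min_{I\subseteq I''\subseteq I'}\big[V(T^-,I,I'')+V(T^+,I'',I')\big],$$
where $I''$ ranges over down-sets. Then $V([0,1),\emptyset,\tilde P)$ is the optimal value, and backtracking gives the minimizer. The minimizer is almost surely unique, because the level-$R$ value tags distinguish all candidates. There are $O(nm^2)$ cells and at most $(m+1)^w$ down-sets, which gives the stated time. ∎

## B Proof of Theorem 2

We use *group privacy*, which follows by iterating the definition. If $D$ and $D'$ differ in at most $M$ records and $A$ is a $[0,1]$-valued function of the output, then
$$\mathbb E_DA\le e^{\varepsilon M}\,\mathbb E_{D'}A+\delta_M,\qquad \delta_M=\delta\,(e^{\varepsilon M}-1)/\varepsilon.\tag{8}$$

### B.1 The loss

A *hinge* is a function $v\mapsto\pm(v-b)^+$ with $b\in[0,1]$. On $[0,1]$, the hinges include $v$, $-v$ and $0$.

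For digits $d_1,\dots,d_j\in\{0,\dots,8\}$, let $T(d_1,\dots,d_j)$ be the closed interval of length $9^{-j}$ with left endpoint $\sum_id_i9^{-i}$. A *word* $a$ is a finite sequence of letters $(e_j,z_j)\in\{0,1,2\}\times\{-1,1\}$. Let $E_{a,0}=[0,1]$, and let $E_{a,j}$ be the union of the intervals $T(d_1,\dots,d_j)$ with $d_i\equiv e_i\pmod 3$ for all $i\le j$. Define
$$\psi_{a,j}(v)=\big(9^{-j}-\operatorname{dist}(v,E_{a,j})\big)^+,\qquad \varphi_a=\sum_{j:\,e_j=1}z_j\,\psi_{a,j}.$$

When $e_j=1$, the last digit of each interval of $E_{a,j}$ is $1$, $4$ or $7$. So $\psi_{a,j}$ consists of trapezoids with disjoint interiors, each contained in one of the intervals forming $E_{a,j-1}$. In particular:

- (P1) $\psi_{a,j}$ equals $9^{-j}$ on $E_{a,j}$ and vanishes at all multiples of $9^{-(j-1)}$.
- (P2) $\psi_{a,j}$ is affine between consecutive multiples of $9^{-j}$. Its slope has absolute value at most $1$ and is zero almost everywhere outside $E_{a,j-1}\setminus E_{a,j}$.

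The sets $E_{a,j-1}\setminus E_{a,j}$ are disjoint, so $\varphi_a$ is $1$-Lipschitz. Also $|\varphi_a|\le\sum_j9^{-j}\le1/8$.

**Lemma 6.** *There is a loss $\ell^\star$, $1$-Lipschitz in each argument, such that every hinge and every $\varphi_a$ equals $45\,\ell^\star(\cdot,y)$ for some $y\in[0,1]$.*

**Proof.** Number the six letters $1,\dots,6$, pad words with zeros, and put $y(a)=\sum_ja_j9^{-j}\in[0,3/4]$. If $a$ and $a'$ first differ at position $j$, then
$$|y(a)-y(a')|\ge9^{-j}-\tfrac68\,9^{-j}=\tfrac14\,9^{-j},\qquad \|\varphi_a-\varphi_{a'}\|_\infty\le2\sum_{i\ge j}9^{-i}=\tfrac94\,9^{-j}.$$

Assign the label $b/5$ to $(v-b)^+$, the label $(2+b)/5$ to $-(v-b)^+$, and the label $(4+y(a))/5$ to $\varphi_a$. Within each of these three families, the map from labels to functions is $45$-Lipschitz in the supremum norm. Labels from different families are at least $1/5$ apart, while the functions differ by at most $2$.

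After division by $45$, we have a function on a subset of $[0,1]^2$ that is $1$-Lipschitz for the $\ell_1$ metric. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [McShane, 1934]. Take $\ell^\star$ to be such an extension. ∎

From now on we describe a record by its position and its function, which is a hinge or some $\varphi_a$. We omit the factor $1/45$. The main step is the following proposition, proved in Sections B.2 to B.4.

**Proposition 1.** *There are constants $J_0$ and $c_0>0$ with the following property. Let $J\ge J_0$ be an integer and let $\delta\le\varepsilon3^{-9J}$. On a chain with $27^J+1$ elements, there is a distribution over data sets of a fixed size at most $3^{9J}/\varepsilon$ under which every $(\varepsilon,\delta)$-private algorithm has expected excess loss at least $c_0J^2/\varepsilon$.*

### B.2 Staircases

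Consider the complete $27$-ary tree of depth $J$. The children of a node are indexed by pairs $(s,d)$, with a *lane* $s\in\{0,1,2\}$ and a *digit* $d\in\{0,\dots,8\}$. They are ordered first by lane and then by digit. Number the leaves $1,\dots,27^J$ from left to right. The chain is $\{0,1,\dots,27^J\}$.

Write $|u|$ for the depth of a node $u$, and count a node among its own ancestors. If the digits on the path to $u$ are $d_1,\dots,d_j$, put $T_u=T(d_1,\dots,d_j)$. The root has interval $[0,1]$. Let $\gamma=9^{-J}$.

A *policy* $\pi$ assigns a lane to each internal node. A node is *active* if its path from the root always uses the assigned lane. There is exactly one active node for each digit string, and the active leaves appear in the same order as their intervals. The *staircase* of $\pi$ is
$$f_\pi(x)=\gamma\cdot|\{\text{active leaves }x'\le x\}|.$$

Across the leaves below an active internal node $u$, the staircase rises from $\min T_u$ to $\max T_u$. The entire rise takes place in lane $\pi(u)$. This gives the following property.

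- (P3) If $u$ is the deepest active ancestor of a leaf $x$, then $f_\pi(x)\in T_u$. If moreover $u\ne x$, then $f_\pi(x)$ is an endpoint of $T_u$.

We now construct a penalty that singles out the staircases. For a leaf $x$, let $c_x(v)$ be the length of $[0,v]\cap T_x$. For an internal node $u$, let $b_u(v)=\min\{\gamma,\operatorname{dist}(v,\mathbb R\setminus T_u)\}$, and let $x_{u,s}$ be the last leaf in lane $s$ below $u$. Define
$$H(f)=\Big(1-\sum_{x=1}^{27^J}\big[c_x(f(x))-c_x(f(x-1))\big]\Big)+\sum_{u\text{ internal}}\ \sum_{s\in\{0,1\}}b_u(f(x_{u,s})).$$
Each $c_x$ is a sum of two hinges and each $b_u$ is a sum of four, all with breakpoints in $\gamma\mathbb Z$. There are fewer than $27^J/26$ internal nodes. So $H-1$ is the total loss of at most $5\cdot27^J$ hinge records.

**Lemma 7.** *Let $f$ be monotone with values in $\gamma\mathbb Z\cap[0,1]$. Then $H(f)=0$ if $f$ is a staircase, and $H(f)\ge\gamma$ otherwise.*

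**Proof.** The $x$-th square bracket is the length of $[f(x-1),f(x)]\cap T_x$, which is $0$ or $\gamma$. The intervals $[f(x-1),f(x)]$ have disjoint interiors. Hence both parts of $H(f)$ are nonnegative multiples of $\gamma$, and it suffices to show that $H(f)=0$ exactly for staircases.

For $f_\pi$, every active leaf has $[f_\pi(x-1),f_\pi(x)]=T_x$, so the first part vanishes. If $u$ is active, $f_\pi(x_{u,s})$ is an endpoint of $T_u$. If $u$ is inactive, (P3) shows that it is an endpoint of an interval containing $T_u$. In both cases $b_u(f_\pi(x_{u,s}))=0$.

Conversely, suppose $H(f)=0$. Then the set $A$ of leaves with $T_x\subseteq[f(x-1),f(x)]$ has $9^J$ elements, and their intervals $T_x$ tile $[0,1]$. It follows that $f(x)=\gamma\,|\{x'\in A:x'\le x\}|$.

Suppose two leaves $x<x'$ of $A$ lie below a node $u$ in lanes $s<s'$. Then $x\le x_{u,s}\le x'-1$, and so
$$\min T_u<\max T_x\le f(x_{u,s})\le\min T_{x'}<\max T_u .$$
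This contradicts $b_u(f(x_{u,s}))=0$. Thus the leaves of $A$ below any node use a single lane, and some policy $\pi$ makes all of them active. That policy has exactly $9^J$ active leaves, so $f=f_\pi$. ∎

### B.3 The random data set

Call a non-root node *signed* if its last digit is $1$, $4$ or $7$. Let $U(x)$ be the set of signed ancestors of a leaf $x$.

A signed node $u$ has an odd number $N_u=27^{J-|u|}$ of leaves below it. Independently for each such $u$, take an urn with $(N_u+1)/2$ signs $+1$ and as many signs $-1$. Deal one sign $z_{x,u}$ to each leaf $x$ below $u$, uniformly without replacement. The resulting vector is uniform among sign vectors with sum $\pm1$. Consequently, the sums
$$S_u=\sum_{x\text{ below }u}z_{x,u}$$
are independent uniform signs.

For a leaf $x$ with digits $d_1,\dots,d_J$ and non-root ancestors $u_1,\dots,u_J$, define a word $a(x)$. Its $j$-th letter has $e_j=d_j\bmod3$. It has $z_j=z_{x,u_j}$ if $u_j$ is signed, and $z_j=1$ otherwise. Put
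$$G(f)=\sum_{x=1}^{27^J}\varphi_{a(x)}(f(x)),\qquad M=\Big\lfloor\frac{J}{6400\,\varepsilon}\Big\rfloor,\qquad K=243^JM.$$
We take $J_0\ge6400$, so that $M\ge J/(12800\,\varepsilon)$.

The data set contains $M$ copies of the record $(x,\varphi_{a(x)})$ for each leaf $x$, and $K$ copies of the records of $H$. Its size is at most $6M\cdot3^{8J}\le3^{9J}/\varepsilon$. Up to an additive constant, its objective is
$$F=MG+KH.$$

**Lemma 8.** *For every policy $\pi$,*
$$G(f_\pi)=\sum_{u\text{ signed, active}}9^{-|u|}S_u=9^{-J}\sum_{x\text{ active leaf}}\ \sum_{u\in U(x)}S_u.\tag{9}$$
*Moreover, $\mathbb E\min_\pi G(f_\pi)\le-J/9$.*

**Proof.** Let $u\in U(x)$ have depth $j$. If $u$ is active, (P3) gives $f_\pi(x)\in T_u\subseteq E_{a(x),j}$. If $u$ is inactive, (P3) shows that $f_\pi(x)$ is a multiple of $9^{-(j-1)}$. By (P1),
$$\psi_{a(x),j}(f_\pi(x))=9^{-j}\,\mathbf 1[u\text{ active}].$$
Multiplying by $z_{x,u}$ and summing gives the first equality. The second holds because an active node of depth $j$ has $9^{J-j}$ active leaves below it.

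Each lane of an internal node contains three signed children. Consider the policy that always chooses a lane with the smallest sum of their values $S_u$, with ties broken by lane number. The minimum of three independent sums of three uniform signs has expectation
$$-3+2\big[(7/8)^3+(1/2)^3+(1/8)^3\big]=-45/32<-1 .$$
Under this policy, whether a node is active is independent of the values $S_u$ of its children. There are $9^{j-1}$ active nodes of depth $j-1$. So each depth $j=1,\dots,J$ contributes at most $-9^{j-1}9^{-j}=-1/9$ to the expectation of (9). ∎

### B.4 Proof of Proposition 1

*Reduction to staircases.* Given the output $f$ of a private algorithm, draw $\omega$ uniformly from $[0,1)$ and replace $f$ by $\gamma\lfloor f/\gamma+\omega\rfloor$. The result is monotone. By (P2), the function of every record is affine between consecutive multiples of $\gamma$, so this rounding preserves the expectation of $F$.

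If the rounded function is not a staircase, replace it by a fixed staircase. This can only decrease $F$. Indeed, Lemma 7 gives $KH\ge K\gamma=27^JM$ before the replacement, while $|MG|\le27^JM/8$ always.

Both operations are independent of the data, so they preserve privacy. We may therefore assume that the algorithm outputs a staircase $f_{\hat\pi}$. By Lemma 8, it suffices to prove
$$\mathbb E\,G(f_{\hat\pi})\ge-J/18,\tag{10}$$
because the expected excess loss is then at least $MJ/18=\Omega(J^2/\varepsilon)$.

*Pivotal signs.* Fix a leaf $x$, and let $z_{-x}$ denote the signs of all other leaves. Let $Q_x$ be the set of $u\in U(x)$ for which the signs of the other leaves below $u$ sum to zero. This set is determined by $z_{-x}$.

Given $z_{-x}$, the signs $z_{x,u}$ with $u\in Q_x$ are independent and uniform, and $S_u=z_{x,u}$ for these $u$. For $u\in U(x)\setminus Q_x$, the other signs sum to $\pm2$, which determines $z_{x,u}$ and forces $S_u=-z_{x,u}$. Writing $Y_x=\sum_{u\in Q_x}z_{x,u}$, we obtain
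$$\sum_{u\in U(x)}S_u=2Y_x-\sum_{u\in U(x)}z_{x,u}.$$
Let $A(\pi)$ be the set of active leaves of $\pi$. Then (9) becomes
$$G(f_{\hat\pi})=2\cdot9^{-J}\sum_{x\in A(\hat\pi)}Y_x-9^{-J}\,\Xi_{\hat\pi},\qquad \Xi_\pi=\sum_{x\in A(\pi)}\sum_{u\in U(x)}z_{x,u}.\tag{11}$$

*The second term is small for every policy.* The sum of a sample drawn without replacement has a moment generating function no larger than that of a sample drawn with replacement [Hoeffding, 1963, Theorem 4]. For fixed $\pi$, the variable $\Xi_\pi$ is a sum of at most $J9^J$ signs drawn from independent balanced urns. Therefore
$$\mathbb Ee^{\lambda\Xi_\pi}\le\exp(\lambda^2J9^J/2)\qquad\text{for all }\lambda\in\mathbb R.$$
A policy has $(9^J-1)/8$ active internal nodes, so there are at most $3^{9^J/8}$ different sets $A(\pi)$. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_\pi\Xi_\pi\le\sqrt{2\cdot J9^J\cdot\tfrac18\,9^J\ln3}\le9^J\sqrt J.\tag{12}$$

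*The first term is small by privacy.* Fix $x$ and $z_{-x}$. Any two possible values of the signs $z_x$ of $x$ give data sets that differ in at most $M$ records. Apply (8) and average over the second value according to its conditional distribution. This yields
$$\mathbb P[x\in A(\hat\pi)\mid z_x,z_{-x}]\le e^{\varepsilon M}\,\mathbb P[x\in A(\hat\pi)\mid z_{-x}]+\delta_M .$$
Since $|Q_x|\le J$, Hoeffding's inequality gives $\mathbb P[Y_x<-J/40\mid z_{-x}]\le e^{-J/3200}$. Together with $\varepsilon M\le J/6400$, this implies
$$\mathbb P[x\in A(\hat\pi),\ Y_x<-J/40]\le e^{-J/6400}\,\mathbb P[x\in A(\hat\pi)]+\delta_M .$$
Sum over the $27^J$ leaves, using $Y_x\ge-J$ and $|A(\hat\pi)|=9^J$. We get
$$9^{-J}\,\mathbb E\sum_{x\in A(\hat\pi)}Y_x\ge-\frac J{40}-J\big(e^{-J/6400}+3^J\delta_M\big).\tag{13}$$

Finally, $3^J\delta_M\le3^J\,3^{-9J}e^{J/6400}\le3^{-7J}$. Combining (11), (12) and (13),
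$$\mathbb E\,G(f_{\hat\pi})\ge-\frac J{20}-2J\big(e^{-J/6400}+3^{-7J}\big)-\sqrt J.$$
This is at least $-J/18$ for all $J\ge J_0$, provided $J_0$ is a sufficiently large absolute constant. This proves (10). ∎

### B.5 Proof of Theorem 2

Lower bounds for distributions on separate chains add up. To see this, place independent random data sets on mutually incomparable chains, and pad with zero-loss records to reach size $n$. Both the objective and its minimum split over the chains. Conditionally on the data of the other chains, the restriction of the output to one chain is an $(\varepsilon,\delta)$-private algorithm for that chain. Elements without records do not affect the minimum, since monotone functions extend. Finally, a lower bound on average over a distribution implies the same bound for some data set.

Let $k=\lfloor m/w\rfloor$, $n'=\lfloor n/w\rfloor$ and $B=\min\{m,\varepsilon n\}/w$. Either hypothesis on $\delta$ implies $\delta\le\varepsilon/10$ and $\delta\le\varepsilon/B$. We prove three lower bounds on the expected excess loss.

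**(a) The bound $\Omega(\min\{n,w/\varepsilon\})$.** Let $M=\min\{n,\lceil1/\varepsilon\rceil\}$, so that $\varepsilon M\le2$. At one point $x$, place either $M$ records with function $v$ or $M$ records with function $-v$, with equal probability. Let $a=\mathbb Ef(x)$ in the first case and $b=1-\mathbb Ef(x)$ in the second. The expected excess loss is $M(a+b)/2$.

By (8), $1-b\le e^2a+(e^2-1)/10$, so $a+b\ge1/25$. Using this distribution on $\min\{w,\lfloor n/M\rfloor\}$ chains proves (a).

**(b) The bound $\Omega(\min\{n,\frac w\varepsilon\ln\frac{2m}w\})$, when $\delta\le\varepsilon w/(10m)$.** If $k<55$ or $n<2w$, this follows from (a). Otherwise let
$$M=\min\{\lfloor n'/2\rfloor,\ \lfloor\ln k/(4\varepsilon)\rfloor\}\ge1.$$
On a chain $\{1,\dots,k\}$, choose $i$ uniformly from $\{1,\dots,k-1\}$. Place $M$ records with function $v$ at $i$, and $M$ records with function $-v$ at $i+1$. The excess loss is $M(1-[f(i+1)-f(i)])$.

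The increments of a monotone function sum to at most $1$. Comparing by (8) with the data set of $2M$ zero-loss records, and averaging over $i$, gives
$$\mathbb E[f(i+1)-f(i)]\le\frac{\sqrt k}{k-1}+\frac{\delta\sqrt k}\varepsilon\le\frac{\sqrt k}{k-1}+\frac1{10\sqrt k}\le\frac12 .$$
Using all $w$ chains gives expected excess loss at least $wM/2$, which proves (b).

**(c) The bound $\Omega(\min\{n,w\Lambda^2/\varepsilon\})$.** Let $J=\lfloor\frac19\log_3(B/2)\rfloor$. If $J<J_0$, then $\Lambda=O(1)$ and the bound follows from (a). Otherwise
$$k\ge B/2\ge3^{9J},\qquad \varepsilon n'\ge B/2\ge3^{9J},\qquad \delta\le\varepsilon3^{-9J}.$$
Proposition 1 then applies to each of the $w$ chains. Since $J=\Omega(\Lambda)$, this proves (c).

After division by $n$, bound (c) is the second statement of the theorem. The larger of (b) and (c) gives the first. ∎

## C Proof of Theorem 3

*Privacy.* Under the hypothesis of Lemma 3, inequality (4) shows directly that $\alpha_{C,f}(\tau)\ne\alpha_{C,f'}(\tau)$. Thus Lemma 3 holds for the new tags. Lemma 4 and the privacy argument of Section A.4 then apply unchanged.

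*Excess risk.* Each new tag has at most $k_C+1$ labels. Maximizing each tag separately, the new tags of a chain $C$ contribute at most
$$\sum_{j=1}^{J_C}2^j\cdot\frac{16J_C2^{-j}}{\eta}\,\big(1+\ln(k_C+1)\big)=O(J_C^3/\varepsilon)$$
to $\mathbb E\max_fW(f)$. The value tags are bounded as in Lemma 5. The claim follows from (6), Lemma 1, and (7) with $p=3$.

*Running time.* Let $x_1<\dots<x_k$ be the elements of $C\cap\tilde P$, and let $g_0,\dots,g_k$ be the noise variables of one new tag. For monotone $f$, a telescoping sum gives
$$g_{\alpha_{C,f}(\tau)}=g_0+\sum_{i=1}^k(g_i-g_{i-1})\,\mathbf 1[f(x_i)<\tau].$$
Each loss term and each value tag depends on only one value of $f$. The perturbed objective is therefore a constant plus $\sum_{x\in\tilde P}\Phi_x(f(x))$, for explicitly computable functions $\Phi_x$.

Let $\Gamma$ be the set of positive grid values. The map $f\mapsto\{(x,\tau)\in\tilde P\times\Gamma:f(x)\ge\tau\}$ is a bijection from $\mathcal F$ to the subsets closed under the implications
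$$(x,\tau)\Rightarrow(x',\tau')\qquad\text{for }x'\ge x,\ \tau'\le\tau.$$
Give $(x,\tau)$ the weight $\Phi_x(\tau)-\Phi_x(\tau-2^{-R})$. The objective is then a constant plus the weight of the closed set.

A minimum-weight closed set in a directed graph with real vertex weights can be found by one minimum cut computation [Picard, 1976]. Our graph has at most $m2^R=O(nm^3)$ vertices, so the running time is polynomial in $m$ and $n$. ∎
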